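# Certified AIM: Tighter Error Bounds for Private Synthetic Data at the Same Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The AIM mechanism of McKenna, Mullins, Sheldon and Miklau returns synthetic data together with confidence bounds on the error of each marginal. We obtain tighter bounds with the same synthetic data and the same $\rho$-zCDP guarantee. The main step is a new property of the exponential mechanism. It can release its log-normalizer with $\mathcal N(0,3)$ noise and remain $\epsilon^2/8$-zCDP, and it can also refund a sixth of its budget when one candidate wins clearly. The variance 3 is optimal, and so is the order of the winning margin.

The normalizer gives a confidence bound that is smaller in expectation than AIM's on every dataset. The refund gives exact two-sided intervals whose width does not depend on the domain size. On some datasets, each of these beats every bound computable from AIM's own output by a polynomial factor. For the recent variant AIM-GDP, we sharpen the privacy analysis and obtain the two-sided intervals with no margin condition.

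## 1 Introduction

Differentially private synthetic data answers some queries well and others badly, and an analyst cannot tell which by looking at it. AIM [1] addresses this problem. It repeatedly selects a marginal with the exponential mechanism and measures it with Gaussian noise. Its main error guarantee [1, Theorem 4] covers even the marginals that were never measured: a candidate that lost a selection cannot have scored much higher than the winner.

That guarantee is loose in three ways.

- The winner's score is estimated from its noisy marginal, with a bias that can be proportional to its number of cells.
- The bound must be taken from a single round, which cannot be chosen by comparing the bounds.
- AIM's score penalizes large marginals, so losing a selection says little about them. Their bounds grow with their number of cells, however accurate they really are.

We show that the budget AIM already spends on selection can pay for much more information. Suppose that adding a record changes the log-weights of the candidates by a vector $u$ with entries in $[-\epsilon/2,\epsilon/2]$. To leading order, sampling a candidate costs $\frac12\operatorname{Var}(u)$, while the log-normalizer moves by $\mathbb E u$, where both moments are taken under the selection distribution. Since $\operatorname{Var}(u)+(\mathbb Eu)^2\le\epsilon^2/4$, the two cannot be extreme together. We turn this observation into an inequality valid for every $\epsilon$ and every Rényi order.

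Our contributions are as follows.

1. In Section 4, we introduce Certified AIM, which runs AIM unchanged and publishes a few more numbers. We prove that it is still $\rho$-zCDP. We also improve the Gaussian differential privacy analysis of AIM due to Ganev et al. [11].
2. In Section 5, we derive two-sided and one-sided confidence bounds from these numbers, and compare the one-sided bound with that of [1].
3. In Section 6, we prove that the noise variance and the order of the margin are optimal, and that post-processing AIM's output cannot give either new bound.

## 2 Background

### 2.1 Data, Marginals, and Workloads

A dataset $D$ is a multiset of $N$ records with $d$ finite attributes. For $r\subseteq[d]$, the marginal $M_r(D)\in\mathbb R^{n_r}$ is the histogram of the attributes in $r$. A workload $W$ is a list of attribute sets $s$ with weights $c_s$, and $W_+$ is the family of their nonempty subsets. Neighboring datasets differ by adding or removing one record, which changes each marginal by one in exactly one cell.

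We write $\kappa=\sqrt{2/\pi}$. The letter $Z$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$.

### 2.2 Differential Privacy

We need a version of zero-concentrated differential privacy (zCDP) [2] in which the charge may depend on the output. Output-dependent charges go back to Ligett et al. [16]. The following definition is the ex-post Rényi condition of Ghazi et al. [12], imposed at all orders.

**Definition 1 (Cost).** Let $c$ be a nonnegative function of a mechanism's output. The mechanism has *cost* $c$ if, for the output laws $P,Q$ on any two neighboring datasets and all $\alpha>1$,
$$\mathbb E_Q\big[(dP/dQ)^\alpha e^{-\alpha(\alpha-1)c}\big]\le1 .$$
A mechanism with constant cost $\rho$ is *$\rho$-zCDP*.

Adding $\mathcal N(0,\sigma^2\mathbb I)$ to a function of $L_2$ sensitivity $\Delta$ costs $\Delta^2/(2\sigma^2)$ [2].

**Proposition 1 (Composition).** Consider a bounded number of adaptive steps. Suppose that step $j$ has cost $c_j$ for each fixed value of the earlier outputs, and that $\sum_jc_j\le\rho$ always. Then the sequence is $\rho$-zCDP.

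*Proof.* This is the supermartingale argument of [10, 12]. Under $Q$, each factor $(dP_j/dQ_j)^\alpha e^{-\alpha(\alpha-1)c_j}$ has conditional mean at most one. Their product therefore has mean at most one, and it is at least $(dP/dQ)^\alpha e^{-\alpha(\alpha-1)\rho}$. ∎

Given scores $q_r$ of sensitivity at most $\Delta$, put $a_r=\epsilon q_r(D)/(2\Delta)$ and define
$$L(a)=\log\sum_re^{a_r},\qquad \pi_r(a)=e^{a_r-L(a)},\qquad g(a)=\max_r\Big(a_r-\log\sum_{s\ne r}e^{a_s}\Big).$$
The exponential mechanism [17] draws $r\sim\pi(a)$ and is $\epsilon^2/8$-zCDP [5]. We call $L$ the *log-normalizer* and $g$ the *margin*. In the $L_\infty$ norm, $L$ is 1-Lipschitz and $g$ is 2-Lipschitz.

A mechanism is *$\mu$-GDP* [9] if, for all neighboring datasets and all $\gamma\ge0$,
$$\mathbb E_Q(dP/dQ-\gamma)_+\le\mathbb E(e^{\mu Z-\mu^2/2}-\gamma)_+ .$$
The Gaussian mechanism is $(\Delta/\sigma)$-GDP.

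**Proposition 2 (GDP Composition [14, 19]).** Suppose that step $j$ of an adaptive sequence is $\mu_j$-GDP given the earlier outputs, that $\mu_j$ is determined by those outputs, and that $\sum_j\mu_j^2\le\mu^2$ always. Then the sequence is $\mu$-GDP.

### 2.3 AIM

AIM measures the one-way marginals with noise scale $\sigma_0$ and then runs a bounded number of *selection rounds*. In round $t$, the history determines parameters $\epsilon_t,\sigma_t$, a model $\hat p_{t-1}$, and candidates $C_t\subseteq W_+$. The error and score of a candidate are
$$E_{t,r}=\|M_r(D)-M_r(\hat p_{t-1})\|_1,\qquad q_{t,r}=w_r(E_{t,r}-\kappa\sigma_tn_r),$$
where $w_r=\sum_{s\in W}c_s|r\cap s|$. We assume $w_r>0$ and $|C_t|\ge2$.

Put $\Delta_t=\max_{r\in C_t}w_r$, $a_t=\epsilon_tq_t/(2\Delta_t)$ and $\pi_t=\pi(a_t)$. AIM draws $r_t\sim\pi_t$, measures $\tilde y_t=M_{r_t}(D)+\mathcal N(0,\sigma_t^2\mathbb I)$, and refits the model. After the last round it generates synthetic data $\hat D$. We call all these outputs the *transcript*.

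AIM charges $\epsilon_t^2/8$ for a selection and $1/(2\sigma_t^2)$ for a measurement, and keeps the total at most $\rho$. By default, selection receives a tenth of each round's budget, so that $\epsilon_t\sigma_t=2/3$.

## 3 Prior Work on Error Bounds

**The bound for AIM.** Theorem 4 of [1] fixes a round $t$. It states that, with probability at least $1-e^{-\lambda_1^2/2}-e^{-\lambda_2}$, the error $E_{t,r}$ of each $r\in C_t$ is at most
$$V_{t,r}=\kappa\sigma_tn_r+\frac1{w_r}\Big[w_{r_t}\big(\|M_{r_t}(\hat p_{t-1})-\tilde y_t\|_1-\kappa\sigma_tn_{r_t}\big)+\lambda_1\sigma_t\sqrt{n_{r_t}}+\frac{2\Delta_t}{\epsilon_t}(\log|C_t|+\lambda_2)\Big].\tag{1}$$
The proof there appears to need a factor $w_{r_t}$ on the $\lambda_1$ term. Our comparison holds with or without that factor. We know of no later improvement of (1). Verification methods such as DP-PQD [18] check synthetic data against the original, but they use a separate privacy budget.

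**Privacy accounting.** Harrison and Manurangsi [13] found the exact zCDP constant for bounded-range mechanisms, a class that includes the exponential mechanism. It is $\epsilon^2/8-\epsilon^4/576+O(\epsilon^6)$. This leaves room of order $\epsilon^4$, whereas our normalizer alone would cost $\epsilon^2/24$ if charged separately.

Ganev et al. [11] showed that the exponential mechanism is $\mu_\epsilon$-GDP with
$$\mu_\epsilon=2\Phi^{-1}\big(1/(1+e^{-\epsilon/2})\big).$$
Their variant AIM-GDP charges $\mu_{\epsilon_t}^2$ per selection and $\sigma_t^{-2}$ per measurement, out of a total of $\mu^2$.

**Free information from selection.** The closest idea to ours is due to Ding et al. [7]. They show that selection mechanisms can release a noisy gap between the winner and the runner-up for free, and that the sparse vector technique can save budget on queries far above its threshold. Their guarantee is pure $\epsilon$-DP. For small $\epsilon$ this converts to about $\epsilon^2/2$-zCDP, four times what AIM charges. A gap also does not reveal the level of the scores, which is what an error bound needs. Testing for a large margin is an established technique under approximate DP [6, 20].

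**Summary.** The new requirement here is to keep both the selection distribution and the charge $\epsilon^2/8$ exactly as they are.

## 4 Certified AIM

> **Algorithm 1: Certified AIM**
>
> 1. Run AIM with budget $\rho$ and release its transcript.
> 2. For each selection round $t$, use fresh noise to release
> $$\ell_t=L(a_t)+\mathcal N(0,3),\qquad b_t=\mathbb 1\big[(g(a_t)-15-\epsilon_t)_++\mathcal N(0,16)>\theta(\epsilon_t)\big],$$
> where $\theta(\epsilon)=10\sqrt{\log(130/\min\{\epsilon,1\})}$.
> 3. Set $\rho_{\rm ref}=\sum_tb_t\epsilon_t^2/48$. If $\rho_{\rm ref}>0$, set $\tau^2=k/(2\rho_{\rm ref})$ and release
> $$\tilde f_i=f_i(D)+\mathcal N(0,\tau^2),\qquad i=1,\dots,k.$$

**Noisy Normalizer.** The number $\ell_t$ estimates a soft maximum of the scores. Its noise does not depend on the size of any marginal.

**Refunds.** The flag $b_t$ reports a clear winner, and each flagged round returns a sixth of its selection budget. For $z\ge0$, the flag is raised with probability at least $\Phi(z)$ whenever
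$$g(a_t)\ge15+\epsilon_t+\theta(\epsilon_t)+4z.\tag{2}$$
For small $\epsilon_t$, this margin is $O(\sqrt{\log(1/\epsilon_t)}+z)$.

**Measuring the Errors.** The refund pays for measuring the errors themselves. By default, $f_1,\dots,f_k$ are the errors $\|M_r(D)-M_r(\hat D)\|_1$ for $r\in W$. Any $k$ functions of sensitivity one may be used, and they may be chosen after step 2. Examples are the largest cell error of a marginal, the error of the final model, and the error of a marginal outside the workload.

**Privacy Analysis.** The following theorem, proved in Appendix A, is our main technical result. It applies to every exponential mechanism over a finite set of at least two candidates.

**Theorem 1 (Free Normalizer and Refund).** Let $\epsilon>0$. Draw $r\sim\pi(a)$, and independently generate $\ell$ and $b$ as in step 2. The mechanism that outputs $(r,\ell,b)$ has cost
$$\frac{\epsilon^2}{8}\Big(1-\frac b6\Big).$$

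**Theorem 2.** Certified AIM is $\rho$-zCDP.

*Proof.* The pair $(\ell_t,b_t)$ is computed from $D$ and the history before round $t$, and AIM never uses it. Generating it together with $r_t$ therefore leaves the joint law unchanged. By Theorem 1, the costs of steps 1 and 2 sum to at most $\rho-\rho_{\rm ref}$. The vector $(f_i)$ has $L_2$ sensitivity at most $\sqrt k$, so step 3 costs $\rho_{\rm ref}$. Apply Proposition 1. ∎

In particular, a curator who kept the data and the transcript can certify an AIM release that is already public, without raising its $\rho$.

**GDP Accounting.** For AIM-GDP we obtain a refund in every round, by analyzing the selection and the measurement together. The next two statements are also proved in Appendix A.

**Theorem 3 (Cost of a Round in GDP).** If $\epsilon_t\sigma_t<2$, then round $t$, given its history, is $\nu_t$-GDP with
$$\nu_t^2=\frac{\sigma_t^{-2}}{1-\epsilon_t^2\sigma_t^2/4}.$$

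**Corollary 1.** Run AIM-GDP with budget $\mu^2$. Suppose that, in every round, $\epsilon_t\le1$ and selection receives at most a seventh of the round's charge. Then
$$\nu_t^2\le\sigma_t^{-2}+\tfrac34\mu_{\epsilon_t}^2 .$$
Consequently, releasing the transcript together with $\tilde f_1,\dots,\tilde f_k$ is $\mu$-GDP when $\tau^2=4k/\sum_t\mu_{\epsilon_t}^2$.

## 5 Uncertainty Quantification

We now turn the new outputs into confidence bounds. Proofs are in Appendix B.

**The Easy Case: A Refund Is Available.** Here the errors have been measured directly.

**Theorem 4 (Two-Sided Bound).** Condition on any outcome of steps 1 and 2 with $\rho_{\rm ref}>0$. For each $i$, with probability exactly $1-\beta$,
$$|f_i(D)-\tilde f_i|\le\tau\,\Phi^{-1}(1-\beta/2).$$
With the default budget split, a single flagged round $t$ gives $\tau\le\sigma_t\sqrt{54k}$. If the flagged rounds account for a fraction $\gamma$ of $\rho$, then $\tau=\sqrt{30k/(\gamma\rho)}$.

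In the setting of Corollary 1, the same intervals are available on every run. There $\tau=2\sqrt{k/\gamma}/\mu$, where $\gamma$ is the fraction of $\mu^2$ charged to selection.

No domain size appears in these widths.

**The Hard Case: No Refund.** The normalizer is available whether or not a flag is raised. For $\beta\in(0,1)$, put $\lambda=\Phi^{-1}(1-\beta)$ and
$$U_{t,r}=\kappa\sigma_tn_r+\frac{2\Delta_t}{\epsilon_tw_r}\big(\ell_t+\sqrt3\,\lambda\big).$$
Let $T_r$ be the set of selection rounds in which $r$ is a candidate and has not been selected before. If $r$ is never selected, $T_r$ contains every round in which it is a candidate.

**Theorem 5 (One-Sided Bound).**

(a) Let $t$ be a selection round chosen as any function of AIM's transcript. With probability at least $1-\beta$, $E_{t,r}\le U_{t,r}$ for all $r\in C_t$.

(b) Fix $r$, and let $\beta\le0.1$. With probability at least $1-\beta$, $E_{t,r}\le U_{t,r}$ for all $t\in T_r$.

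Part (b) pays nothing for the number of rounds, so the analyst may use whichever round gives the best bound.

**Corollary 2.** Fix $r$, and let $\beta\le0.1$. With probability at least $1-\beta$,
$$\|M_r(D)-M_r(\hat D)\|_1\le\min_{t\in T_r}\Big\{U_{t,r}+\|M_r(\hat D)-M_r(\hat p_{t-1})\|_1\Big\}.$$

The new bound improves on (1) even within a single round. Let $H(\pi_t)$ be the entropy of $\pi_t$, and let $m_{t,s}$ be the number of cells in which $M_s(\hat p_{t-1})$ is within $\sigma_t$ of $M_s(D)$.

**Theorem 6 (Comparison).** Let $\lambda_1,\lambda_2\ge0$ and $\beta=e^{-\lambda_1^2/2}+e^{-\lambda_2}<1$, so that both bounds have the same confidence level. For every dataset, every history before round $t$, and every $r\in C_t$,
$$w_r\,\mathbb E[V_{t,r}-U_{t,r}\mid\text{history}]\ \ge\ 0.16\,\sigma_t\sum_{s\in C_t}\pi_{t,s}w_sm_{t,s}+\frac{2\Delta_t}{\epsilon_t}\big(\log|C_t|-H(\pi_t)\big)\ \ge\ 0 .$$

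**Combining the Bounds.** If no flag is raised, use Corollary 2. Otherwise, take the smaller of that bound and the upper end of the interval in Theorem 4. Using level $\beta/2$ for each keeps the total failure probability at most $\beta$.

## 6 Lower Bounds

We first show that both parts of Theorem 1 are tight. Proofs are in Appendix C.

**Theorem 7 (Optimality).**

(a) For every $v<3$, there is an exponential mechanism for which releasing $r$ and an independent $L(a)+\mathcal N(0,v)$ is not $\epsilon^2/8$-zCDP.

(b) Let $D_j$, $j\in\mathbb Z$, be a chain of neighboring datasets with two candidates and scaled scores $(j\epsilon/2,-j\epsilon/2)$. The margin on $D_j$ is $g=|j|\epsilon$. Suppose a mechanism outputs $r\sim\pi(a)$ and a bit $b$, at cost $(1-cb)\epsilon^2/8$ for some $c\in(0,1]$. If $\Pr[b=1]\ge1/2$ on $D_j$, then
$$g^2\ge4\log(6c/\epsilon^2).$$

Part (b) matches the order of the margin in (2).

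We next show that the extra outputs are necessary. Take four attributes with domain sizes $m,m,2,2$, where $m$ is even, and the workload $\{\{1,2\},\{3,4\}\}$ with unit weights. Run AIM with its default budget schedule and with the model-size limit inactive.

We assume that the estimation step is exact. It returns a graphical model on the measured attribute sets that minimizes $\sum_i\sigma_i^{-1}\|M_{r_i}(p)-\tilde y_i\|_2^2$ among nonnegative $p$ of total $\hat N$. Here $\hat N$ is a weighted average of the totals of the noisy marginals.

Fix $\beta\in(0,1/2)$. Call an upper bound *valid* if it holds with probability at least $1-\beta$ on every dataset.

**Theorem 8 (Separation).** Let $m\to\infty$, with $\rho$ chosen so that $\sigma:=\sigma_0\ge\log m$.

(a) Let $t$ be the first selection round and $r=\{3,4\}$. Take any valid bound on $E_{t,r}$ computed from AIM's transcript through round $t$. There is a dataset on which it is $\Omega(\sigma m^2/\log m)$ with probability at least $1-\beta-o(1)$, while $U_{t,r}=O_p(\sigma m\log m)$.

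(b) Let $f$ be the $L_1$ error of the final model on $\{1,2\}$. There is a dataset on which every valid bound on $f$ computed from AIM's entire transcript is $\Omega(\sigma m^2)$ with probability at least $1-\beta-o(1)$. On this dataset $f=O_p(\sigma m)$. With probability $1-o(1)$, Theorem 4 with $k=2$ gives an interval for $f$ of width $O(\sigma)$.

## 7 Discussion and Limitations

Theorem 1 uses nothing specific to AIM. Any algorithm that charges $\epsilon^2/8$ for a selection from a finite set can publish the normalizer and collect the refund. Several limitations remain.

***Access to the Data.*** The new outputs must be computed by the curator. They reveal more than AIM's transcript does, although the guaranteed parameter $\rho$ or $\mu$ is the same.

***Close Selections.*** Under zCDP accounting, the two-sided intervals require a flagged round. Without one, the term $\kappa\sigma_tn_r$ remains. Theorem 7(b) shows that a general-purpose refund for selection cannot avoid a margin condition.

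***Large Workloads.*** The two-sided width grows as $\sqrt k$. For workloads with very many small marginals, the one-sided bound can be better.

***Constants and Experiments.*** We have not optimized the refund fraction or the constants in the flag. We have also not measured how often flags are raised on benchmark data.

## A Privacy Proofs

### A.1 The Unused Part of the Selection Budget

Fix $\alpha>1$ and put $\eta=\epsilon/2$. Let $a$ and $a+u$ be the scaled scores on two neighboring datasets, with output laws $Q$ and $P$ respectively. Then $\|u\|_\infty\le\eta$. Define
$$\psi(z)=L(a+zu)-L(a).$$
The derivatives $\psi'(z)$ and $\psi''(z)$ are the mean and variance of $u_r$ under $\pi(a+zu)$. In particular, $|\psi'|\le\eta$ and $\int_{\mathbb R}\psi''\le2\eta$.

Let $S$ have density $2z/\alpha$ on $[0,1]$ and $2(\alpha-z)/(\alpha(\alpha-1))$ on $[1,\alpha]$. This density is at most $2/\alpha$. For $z>1$ it is also at most $1/(2(z-1))$, because $(\alpha-z)(z-1)\le(\alpha-1)^2/4$.

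For any $C^2$ function $F$ with $F(0)=0$, integration by parts gives
$$F(\alpha)-\alpha F(1)=\tfrac12\alpha(\alpha-1)\,\mathbb EF''(S).\tag{3}$$

Set
$$y=\tfrac12\alpha(\alpha-1)\eta^2,\qquad s=1-\frac{\mathbb E\psi''(S)}{\eta^2},\qquad A=\frac{\psi(1)^2}{3\eta^2}\le\frac13.$$
The moment $\mathbb E_Q(dP/dQ)^\alpha$ equals $e^{\psi(\alpha)-\alpha\psi(1)}=e^{(1-s)y}$ for the output $r$, and $e^{Ay}$ for the output $\ell$. Thus $s$ is the fraction of the budget that selection leaves unused, and $A$ is the fraction that the normalizer needs.

**Lemma 1.** For $x\ne1/2$, let
$$\chi(z)=\Big(1-\frac{(z-x)^2}{(x-1/2)^2}\Big)_+.$$
Then $\mathbb E\chi(S)\le\frac23-\frac1{48\alpha^3}$.

*Proof.* If $x<1/2$, then $\mathbb E\chi(S)\le\Pr[S<1/2]\le1/4$. If $1/2<x\le3/4$, then $\chi$ is supported in $[1/2,1]$, so
$$\mathbb E\chi(S)=\tfrac43\big(x-\tfrac12\big)\frac{2x}\alpha\le\frac12.$$

Otherwise, put $\omega=2x-1>1/2$. Let $K$ vanish on $(-\infty,1/2]$ and satisfy $K''=\chi$. Integrating twice gives $K(\frac12+z)=z^2/3-J(z)$, where
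$$J(z)=\begin{cases}z^2(1-z/\omega)^2/3,&0\le z\le\omega,\\ (z-\omega)^2/3,&z\ge\omega.\end{cases}$$
Applying (3) to $K$ gives
$$6\alpha(\alpha-1)\Big(\frac23-\mathbb E\chi(S)\Big)=12J\big(\alpha-\tfrac12\big)+\alpha\Big(\frac1\omega-\frac1{4\omega^2}\Big)-1.\tag{4}$$

Suppose first that $\omega=\alpha-\frac12+v$ with $v\ge0$. The right side of (4) then equals
$$(\alpha-1)\,\frac{4\alpha v^2-v+1/4}{\omega^2}.$$
We have $4v^2-v+\frac14\ge(1+v)^2/8$, since the difference is a convex quadratic with negative discriminant. Also $\omega\le\alpha(1+v)$. Hence (4) is at least $(\alpha-1)/(8\alpha^2)$, which is the claim.

If $\frac12<\omega<\alpha-\frac12$, use $J\ge0$ and the fact that $1/\omega-1/(4\omega^2)$ decreases for $\omega\ge1/2$. The right side of (4) is then at least its value at $v=0$. ∎

**Lemma 2.** The following hold.

(i) $s\ge\big(1+\frac1{16\alpha^3}\big)A$.

(ii) $s\ge\frac13\tanh^2(\alpha\eta/4)$.

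(iii) $s\ge1-4/(\alpha\eta)$.

(iv) If $\max\{g(a),g(a+u)\}\ge15+\epsilon$, then $s\ge3/4$.

*Proof.* If $|\psi(1)|=\eta$, then $u$ is constant, so $s=1$ and all four claims hold. Assume $|\psi(1)|<\eta$.

For (i) and (ii) we reduce to two points, as is usual for bounded-range mechanisms [8, 13]. Take the law on $\{-\eta,\eta\}$ with the same value of $\mathbb Ee^u$. Its cumulant generating function is
$$\bar\psi(z)=\log\cosh(\eta(z-x))-\log\cosh(\eta x)$$
for some real $x$. We have $\bar\psi(1)=\psi(1)$, and convexity of $w\mapsto w^\alpha$ gives $\bar\psi(\alpha)\ge\psi(\alpha)$. By (3),
$$s\ge\mathbb E\tanh^2(\eta(S-x)).\tag{5}$$

(i) Put $h=|x-\frac12|$. In the integral $\psi(1)/\eta=\int_0^1\tanh(\eta(z-x))\,dz$, pair $z$ with $1-z$ and use
$$|\tanh(p+q)+\tanh(p-q)|=\frac{2|\sinh2p|}{\cosh2p+\cosh2q}\le2|\tanh p|.$$
This gives $3A\le\tanh^2(\eta h)$. If $h=0$, then $A=0$ and we are done. Otherwise, concavity of $\tanh$ on $[0,\infty)$ gives
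$$\tanh(\eta|S-x|)\ge\tanh(\eta h)\min\{1,|S-x|/h\}.$$
So $s\ge3A(1-\mathbb E\chi(S))$, and Lemma 1 proves (i).

(ii) The density of $S$ is at most $2/\alpha$, so $|S-x|$ stochastically dominates $\alpha X/4$, where $X$ is uniform on $[0,1]$. Now use (5), the bound $\tanh(\alpha\eta X/4)\ge X\tanh(\alpha\eta/4)$, and $\mathbb EX^2=1/3$.

(iii) We have $\mathbb E\psi''(S)\le(2/\alpha)\int\psi''\le4\eta/\alpha$.

(iv) Put $z_0=1+5/\eta$. For $0\le z\le z_0$,
$$g(a+zu)\ge15+\epsilon-2\eta z_0=5.$$
One candidate therefore has probability at least $1-e^{-5}$ under $\pi(a+zu)$, so $\psi''(z)\le4e^{-5}\eta^2$. Beyond $z_0$, the density of $S$ is at most $\eta/10$. Hence
$$\mathbb E\psi''(S)\le4e^{-5}\eta^2+\frac\eta{10}\cdot2\eta<\frac{\eta^2}4.\qquad∎$$

### A.2 Proof of Theorem 1

The three outputs are independent given the dataset. It therefore suffices to prove
$$G:=\mathbb E_Q\Big[\Big(\frac{P(b)}{Q(b)}\Big)^\alpha e^{by/6}\Big]\le e^{ly},\qquad\text{where } l=s-A.$$

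*Case 1: one of the two margins exceeds $15+\epsilon$.* The flag is a post-processing of a Gaussian mechanism with sensitivity $2\eta$ and variance 16. Hence $G\le e^{y/4}e^{y/6}=e^{5y/12}$. By Lemma 2(iv), $l\ge\frac34-\frac13=\frac5{12}$.

*Case 2: neither margin does.* On both datasets the flag is Bernoulli with the same mean
$$\delta=\Phi(-\theta(\epsilon)/4)\le e^{-\theta(\epsilon)^2/32}\le(\epsilon/130)^3 .$$
Thus $G=1+\delta(e^{y/6}-1)$. If $l\ge1/6$, we are done.

Suppose $l<1/6$, and put $Y=\alpha\eta$. Lemma 2(iii) gives $l\ge\frac23-\frac4Y$. It follows that $Y<8$ and
$$\Big(\frac16-l\Big)y\le\Big(\frac4Y-\frac12\Big)\frac{Y^2}2\le4 .$$
By Lemma 2(i) and (ii), and because $\tanh^2(Y/4)/Y^3$ is decreasing,
$$l\ge\frac{s}{17\alpha^3}\ge\frac{\eta^3\tanh^2(Y/4)}{51\,Y^3}\ge\frac{\eta^3\tanh^22}{51\cdot512}.$$
Concavity gives $1-e^{-ly}\ge6l(1-e^{-y/6})$. Therefore
$$\frac{e^{ly}-1}{e^{y/6}-1}\ge6l\,e^{-(1/6-l)y}\ge6le^{-4}\ge4.8\cdot10^{-7}\epsilon^3\ge(\epsilon/130)^3\ge\delta .$$
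This is the inequality $G\le e^{ly}$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

We use Caffarelli's contraction theorem [3] in one dimension. If a density $p$ on $\mathbb R$ satisfies $(-\log p)''\ge\nu^{-2}$, then it is the density of $h(Z)$ for a nondecreasing $\nu$-Lipschitz function $h$.

*Proof of Theorem 3.* Drop the index $t$ and put $\eta=\epsilon/2$. Under $Q$, the privacy loss of the round is
$$\Lambda=\log(dP/dQ)=B+G.$$
The selection loss $B=u_r-\psi(1)$ lies in an interval of length $2\eta$. Whichever marginal is selected, the measurement loss $G$ has law $\mathcal N(-\sigma^{-2}/2,\sigma^{-2})$, so it is independent of $B$.

The density $p$ of $\Lambda$ is thus a Gaussian mixture, and
$$(-\log p)''(x)=\sigma^2-\sigma^4\operatorname{Var}(B\mid\Lambda=x)\ge\sigma^2-\sigma^4\eta^2=\nu^{-2}.$$
So $\Lambda$ has the law of $h(Z)$ with $h$ as above.

The function $h(z)-(\nu z-\nu^2/2)$ is nonincreasing, and both $e^{h(Z)}$ and $e^{\nu Z-\nu^2/2}$ have mean one. Hence, for every $z$,
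$$\mathbb E[e^{h(Z)};Z>z]\le\mathbb E[e^{\nu Z-\nu^2/2};Z>z].$$
The set $\{z:e^{h(z)}>\gamma\}$ is an upper interval, so
$$\mathbb E(e^\Lambda-\gamma)_+\le\mathbb E(e^{\nu Z-\nu^2/2}-\gamma)_+.\qquad∎$$

*Proof of Corollary 1.* We have $\Phi^{-1}(\frac12+x)\ge\sqrt{2\pi}\,x$ for $0\le x<1/2$. For $\eta\le1/2$, this gives
$$\mu_\epsilon^2\ge2\pi\tanh^2(\eta/2)\ge8\pi\tanh^2(1/4)\,\eta^2\ge\tfrac32\eta^2 .$$
The assumption on the split says that $\mu_\epsilon^2\le\sigma^{-2}/6$, so $\eta^2\sigma^2\le1/9$. Thus
$$\nu^2-\sigma^{-2}=\frac{\eta^2}{1-\eta^2\sigma^2}\le\frac98\eta^2\le\frac34\mu_\epsilon^2 .$$
The final measurement has squared GDP parameter $k/\tau^2=\frac14\sum_t\mu_{\epsilon_t}^2$. Apply Proposition 2. ∎

## B Uncertainty Quantification Proofs

### B.1 The Easy Case

*Proof of Theorem 4.* The noise in step 3 is fresh, which gives the coverage. A flagged round contributes $\epsilon_t^2/48=1/(108\sigma_t^2)$ to $\rho_{\rm ref}$, and this is $1/60$ of that round's budget. Substitution gives the first two expressions for $\tau$. Corollary 1 gives the last. ∎

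### B.2 The Hard Case

Write $\ell_t=L(a_t)+\sqrt3Z_t$, where the $Z_t$ are standard normal and independent of AIM's transcript. The definitions give
$$U_{t,r}-E_{t,r}=\frac{2\Delta_t}{\epsilon_tw_r}\Big(\log\frac1{\pi_{t,r}}+\sqrt3(Z_t+\lambda)\Big).\tag{6}$$

We need two facts about the convex function $R(z)=-\log\Phi(-z)$. At $z_*=\Phi^{-1}(0.9)\approx1.2816$, we have $R(z_*)=\log10\approx2.3026$ and $R'(z_*)\approx1.755>\sqrt3$. The tangent at $z_*$ has positive intercept, about $0.053$. Hence
$$R'(z)\ge\sqrt3\ \text{ for }z\ge z_*,\qquad R(z)\ge\sqrt3\,z\ \text{ for all }z,\tag{7}$$
where the second inequality is trivial for $z<0$.

*Proof of Theorem 5.* (a) The chosen round is independent of the sequence $(Z_t)$, so its noise is at least $-\lambda$ with probability $1-\beta$. On that event, (6) is nonnegative for all $r$.

(b) Condition on AIM's history before round $t$. It determines $\pi_t$ and whether $t\in T_r$. By (6), (7) and $\lambda\ge z_*$, the bound for $r$ fails in round $t$ with conditional probability
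$$\Phi\Big(-\lambda-\frac1{\sqrt3}\log\frac1{\pi_{t,r}}\Big)\le\beta\,\pi_{t,r}.$$
Now $\mathbb E[\mathbb 1\{t\in T_r\}\pi_{t,r}]$ is the probability that $r$ is first selected in round $t$. These probabilities sum to at most one, so a union bound gives total failure probability at most $\beta$. ∎

Corollary 2 follows from (b) and the triangle inequality.

*Proof of Theorem 6.* Substituting $L(a_t)=a_{t,r_t}-\log\pi_{t,r_t}$ gives
$$\begin{aligned}w_r(V_{t,r}-U_{t,r})={}&w_{r_t}\big(\|M_{r_t}(\hat p_{t-1})-\tilde y_t\|_1-E_{t,r_t}\big)+\lambda_1\sigma_t\sqrt{n_{r_t}}\\&+\frac{2\Delta_t}{\epsilon_t}\Big(\log(|C_t|\pi_{t,r_t})+\lambda_2-\sqrt3\lambda-\sqrt3Z_t\Big).\end{aligned}$$

The function $x\mapsto\mathbb E|x+\sigma Z|-|x|$ is nonnegative and decreasing in $|x|$. At $|x|=\sigma$ it equals $2\sigma(\phi(1)-\Phi(-1))>0.16\sigma$. So, given $r_t=s$, the first term has mean at least $0.16\,\sigma_tw_sm_{t,s}$. The second term is nonnegative.

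In the last term, $\log(|C_t|\pi_{t,r_t})$ has mean $\log|C_t|-H(\pi_t)$, and $Z_t$ has mean zero. Finally, (7) gives $\lambda_2\ge\log(1/\beta)=R(\lambda)\ge\sqrt3\lambda$. ∎

## C Lower Bound Proofs

### C.1 Proof of Theorem 7

(a) Use the notation of Appendix A, with $a=(-\eta x,\eta x)$ and $u=(\eta,-\eta)$. Then $\psi=\bar\psi$, and the zCDP inequality at order $\alpha$ reads
$$\frac1v\Big(\int_0^1\tanh(\eta(z-x))\,dz\Big)^2\le\mathbb E\tanh^2(\eta(S-x)).$$
Suppose it holds for all $\eta$, $x$ and $\alpha$. Dividing by $\eta^2$ and letting $\eta\to0$ gives
$$(x-\tfrac12)^2\le v\,\mathbb E(S-x)^2.$$
Take $x=\alpha/2$, divide by $\alpha^2$, and let $\alpha\to\infty$. The limiting density of $S/\alpha$ is $2(1-z)$ on $[0,1]$, so we obtain $1/4\le v/12$. Thus $v\ge3$.

(b) Apply Jensen's inequality to Definition 1, written as an expectation under $P$, and let $\alpha\downarrow1$. This bounds $\mathrm{KL}(P\|Q)$ by the expected cost under $P$.

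Let $P_j$ be the output law on $D_j$, and put $\delta=P_0(b=1)$. Keeping only the output $r$ gives
$$\frac{\eta^2}2(1-c\delta)\ge\mathrm{KL}(P_0\|P_1)\ge\log\cosh\eta\ge\frac{\eta^2}2-\frac{\eta^4}{12}.$$
Hence $\delta\le\epsilon^2/(24c)$.

A $\rho$-zCDP mechanism is $j^2\rho$-zCDP for datasets at distance $|j|$ [2]. Keeping only the output $b$ gives
$$\frac{g^2}8\ge\mathrm{KL}(P_j\|P_0)\ge\frac12\log\frac1\delta-\log2\ge\frac12\log\frac{6c}{\epsilon^2}.\qquad∎$$

### C.2 Proof of Theorem 8

**Setup.** The two pairs have weight 2 and the singletons have weight 1, so $a_{t,r}=q_{t,r}/(6\sigma_t)$. AIM's default schedule for $d=4$ gives the first selection round budget $\rho/64$ and noise scale $\sigma$. No later round receives less. There are therefore at most 64 selection rounds, and $\sigma/8\le\sigma_t\le\sigma$.

All datasets below have the same size $N$, a sufficiently large multiple of $4m^2$, and uniform one-way marginals. Split the $m\times m$ table into disjoint $2\times2$ blocks, indexed by $j=0,\dots,J$ with $J=m^2/4-1$. Let $B_j$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on block $j$ and zero elsewhere. We take
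$$M_{\{1,2\}}(D)=\text{uniform}+h,\qquad h=\sum_jx_jB_j,$$
with integers $x_j$. The table for $\{3,4\}$ can be chosen separately.

We use the following estimate.

(∗) *As long as a pair has not been measured, the model's marginal on that pair is within $O_p(\sigma m)$ of the uniform table in $L_1$, provided that $\{1,2\}$ has not been measured either.*

To prove it, note that there have been at most 68 measurements, each with at most $m$ cells. Their total squared noise is $O_p(\sigma^2m)$, and $|\hat N-N|=O_p(\sigma\sqrt m)$.

Compare the least-squares solution with the feasible point $(\hat N/N)D$. This shows that each measured marginal is fitted with $L_2$ error $O_p(\sigma\sqrt m)$, and hence with $L_1$ error $O_p(\sigma m)$.

The attributes of an unmeasured pair are independent in the model. The $L_1$ distance between product distributions is at most the sum of the distances between their factors, which proves (∗).

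**Part (a).** We use two priors with matching moments, following [4, 15]. Put
$$K=\lceil2\log_2m\rceil,\qquad v=\lfloor\sigma/\sqrt{8K}\rfloor,\qquad X\sim\mathrm{Binomial}(2K,\tfrac12)-K .$$
Since $\sigma\ge\log m$, we have $v\asymp\sigma/\sqrt K$. For $j\ge1$, let the $x_j$ be independent copies of $vX$. Under the *even prior* we condition $X$ to be even, and under the *odd prior* to be odd.

For an integer $x$,
$$|x|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos x\omega}{1-\cos\omega}\,d\omega .$$
Also $\mathbb E[(-1)^X\cos X\omega]=\sin^{2K}(\omega/2)$. Together these give
$$\mathbb E_{\rm odd}|X|-\mathbb E_{\rm even}|X|=\binom{2K-2}{K-1}4^{1-K}\asymp K^{-1/2}.$$
So the mean of $\|h\|_1$ under the odd prior exceeds its mean under the even prior by some $G\asymp\sigma m^2/\log m$.

Under either prior, $\mathbb Ex_j^2\le v^2K\le\sigma^2/8$. Hence $\|h\|_1$ has standard deviation $O(\sigma m)$, and the random blocks contribute less than $\kappa\sigma m^2$ to its mean. Choose an integer $x_0$, the same for both priors, so that
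$$\mathbb E_{\rm even}\|h\|_1=\kappa\sigma m^2+\sigma m\log m+O(1).$$
Under the even prior, make $M_{\{3,4\}}$ uniform. Under the odd prior, place it at $L_1$ distance $G/2+O(1)$ from uniform.

The initial measurements have the same law under both priors and are independent of $h$. By (∗), round $t$ selects $\{1,2\}$ with probability $1-o(1)$ under both.

The noisy marginal then depends on $x_j$ only through its component along $B_j$, which is $x_j+\mathcal N(0,\sigma^2/4)$. Let $\varphi$ be the density of this noise. The difference between the two mixture densities is $\pm2\cdot4^{-K}$ times a finite difference of $\varphi$ of order $2K$ and step $v$. The Hermite formula for Gaussian derivatives and Cauchy–Schwarz give
$$\|\varphi^{(2K)}\|_1\le(2/\sigma)^{2K}\sqrt{(2K)!}.$$
So the total variation distance per block is at most
$$4^{-K}v^{2K}\|\varphi^{(2K)}\|_1\le(2Kv^2/\sigma^2)^K\le4^{-K}\le m^{-4}.$$
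Summing over blocks, the two laws of the transcript through round $t$ are at total variation distance $o(1)$.

Under the odd prior, (∗) gives $E_{t,r}\ge G/2-O_p(\sigma m)$. A valid bound is therefore at least $G/4$ with probability at least $1-\beta-o(1)$. The same then holds under the even prior.

By Chebyshev's inequality and averaging, it also holds on some dataset from the even prior for which $\|h\|_1$ is within $\sigma m\log m$ of its mean. On that dataset all six scores are $O_p(\sigma m\log m)$, and hence so is $U_{t,r}$.

**Part (b).** Let $D$ have $h=0$, and let $D'$ have $h=\lfloor\kappa\sigma m^2/64\rfloor B_0$. In both datasets, let attributes 3 and 4 be equal in every record. The two datasets agree on every candidate except $\{1,2\}$.

Consider an auxiliary run with $\{1,2\}$ deleted from the candidates. We still have $\Delta_t=2$, and this run has the same law on $D$ and $D'$. On both datasets, $\|h\|_1\le\kappa\sigma_tm^2/2$. By (∗), in every round of the auxiliary run,
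$$a_{t,\{1,2\}}\le-\kappa m^2/6+O_p(m),\qquad a_{t,\{3\}}\ge-\kappa/3 .$$
The real run can be coupled to agree with the auxiliary run until it selects $\{1,2\}$, and this happens with probability $o(1)$. So the transcripts on $D$ and $D'$ are at total variation distance $o(1)$.

By (∗), $f=O_p(\sigma m)$ on $D$, while $f\ge\kappa\sigma m^2/16-O_p(\sigma m)$ on $D'$. A valid bound must cover the error on $D'$. It is therefore at least $\kappa\sigma m^2/32$ on $D$, with probability at least $1-\beta-o(1)$.

Finally, on $D$ the table for $\{3,4\}$ is at $L_1$ distance $N$ from uniform. The margin in the first selection round is thus at least $N/(3\sigma)-O_p(m)$. For $N$ large enough, (2) shows that this round is flagged with probability $1-o(1)$. Theorem 4 then gives $\tau\le\sigma\sqrt{108}$. ∎
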